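# Sharp tracer bounds for the gradostat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a tracer test predicts the biogas production of a gradostat. If two gradostats with Contois growth have the same feeds and the same response to an inert tracer, their productions differ by at most an explicit factor. The factor depends only on the yield and on the smallest and largest ratios of biomass to substrate in the feeds, and we prove that it cannot be improved. For Monod growth with constant biomass and one feed composition, it equals $e/(e-1)$. The proof builds primal and dual points of a convex relaxation from the tracer response. We extend the bound to periodic operation, and find the largest possible effect of reversing all flows.

## 1. Introduction

A gradostat is a network of stirred tanks that exchange liquid by flow and diffusion. Microbes in each tank consume a substrate and release biogas. Taylor and Rapaport [1] showed that the biogas production of a known network can be optimized by second-order cone programming, in part because the Contois kinetics are concave and homogeneous. They also proposed the gradostat as a model of soil, where the network is not known.

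What can be measured in such a system is its response to an inert tracer. We ask how much two gradostats can differ in biogas production if no tracer test can tell them apart. The tracer response is linear, the growth is not, and the number of hidden tanks is unlimited, so it is not clear that there is any bound. We give the exact answer, with the following contributions.

- In Section 3, we prove that the two productions differ by a factor of at most $c(g,\kappa)$ (Theorem 1). Suppose that the yield is $y$ and that the ratio of biomass to substrate in every feed lies in $[a,b]$. Let $g=y/a$ and $\kappa=(b+y)/(a+y)$. Then
$$
c(g,\kappa)=\frac{q}{q-1},\qquad\text{where } q>1 \text{ solves }\int_1^q\left(qu^{g-1}-1\right)du=\frac1\kappa. \tag{1}
$$
- In Section 4, we show that this factor is the best possible for every $g$ and $\kappa$ (Theorem 2). Section 5 specializes both theorems to Contois and Monod growth.
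- In Section 6, we show that reversing the flows of a gradostat with one feed composition changes its production by a factor of at most $c(g,1)$, which is again sharp. We also allow the flows and feeds to vary periodically.

The closest earlier work is the theory of micromixing. Danckwerts [3] and Zwietering [4] observed that the residence time distribution does not determine the conversion of a nonlinear reaction. They identified the two extremes of complete segregation and maximum mixedness, which bound the conversion when the rate is convex or concave [5]. Separate feeds are treated in [6] and microbial growth in [7]; see [8] for a survey. The lower bound in Theorem 1 is the segregation bound of this literature. The gap between the extremes is computed there for a given rate and a given distribution. For example, a zero-order reaction in a stirred tank gives the ratio $e/(e-1)$ [9, Chapter 16]. We know of no earlier determination of the largest gap over all distributions, even with one feed and no growth.

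For the gradostat itself, the effect of spatial structure has been analyzed for two tanks in [10, 11]. The relaxation that we use is from [1], and is generalized in [2]. None of these papers fixes the tracer response.

Our dual construction is inspired by online algorithms. In its simplest case it is the randomized ski rental strategy of Karlin, Manasse, McGeoch, and Owicki [12], whose competitive ratio is $e/(e-1)$. Related results appear in [13] for several rental options, and in [14], where dual variables for concave objectives are built from differential equations. The new difficulties here are that the biomass grows, and that one dual trajectory must serve all feeds at once.

Section 2 gives the model and the problem. Sections 3–6 contain the results above, and Section 7 gives examples.

## 2. Setup

### 2.1. Definitions

Tank $i\in\{1,\dots,n\}$ has volume $V_i>0$, water inflow $Q_i^{\rm in}\ge0$, and outflow $Q_i^{\rm out}\geq0$. Let $V=\operatorname{diag}[V_i]$ and $C=\operatorname{diag}[Q^{\rm in}_i]$. The flow from $i$ to $j$ is $Q_{ij}\geq0$, and the diffusion is $d_{ij}=d_{ji}\geq0$. The transport matrix $N$, written $M+L$ in [1], has entries $N_{ij}=Q_{ji}+d_{ij}$ for $i\ne j$. Water is conserved, so that
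$$
N\mathbf 1=-Q^{\rm in},\qquad N^\top\mathbf 1=-Q^{\rm out}. \tag{2}
$$
All gradostats are assumed outflow connected: liquid can reach an outlet from every tank. This holds if and only if $N$ is invertible, and then $V^{-1}N$ is Hurwitz and $-N^{-1}\ge0$ [15].

The composition of tank $i$ is $\xi_i=(S_i,X_i)$, its concentrations of substrate and biomass. A tank with $Q_i^{\rm in}>0$ is an inlet. Its feed, $\xi^{\rm in}_i=(S^{\rm in}_i,X^{\rm in}_i)$, has positive entries and satisfies
$$
0<a\le X_i^{\rm in}/S_i^{\rm in}\le b.
$$
Sums with the factor $Q_i^{\rm in}$ run over the inlets.

Substrate is consumed at the rate $r(\xi_i)$, and each unit produces $y\ge0$ units of biomass. Our $r$ is thus the $r/y$ of [1], which allows us to represent constant biomass by $y=0$. Let $\nu=(-1,y)$.

**Assumption 1.** The kinetics $r:\mathbb R^2_+\to\mathbb R_+$ are continuous, concave, and positively homogeneous of degree one. Also, $r(0,x)=0$, and $r(s,x)>0$ when $s,x>0$.

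Such a function is superadditive, and hence nondecreasing in both arguments. For $s,x>0$ and $s',x'\geq0$, it follows that
$$
r(s',x')\ge\min\{s'/s,\;x'/x\}\,r(s,x). \tag{3}
$$

### 2.2. Equilibria and the relaxation

An equilibrium is a solution $\xi\ge0$ of
$$
0=\sum_jN_{ij}\xi_j+Q_i^{\rm in}\xi_i^{\rm in}+V_iT_i\,\nu,\qquad i=1,\dots,n, \tag{4}
$$
with $T_i=r(\xi_i)$. Its biogas production is $B=\sum_iV_iT_i$. The relaxation of [1] is
$$
\mathcal P_{\rm R}:\qquad \max\ \sum_iV_iT_i\quad\text{such that}\quad (4),\quad \xi_i\ge0,\quad T_i\le r(\xi_i).
$$
The exactness theorem in [1] assumes a sign condition on the derivatives of $r$. We avoid it by a standard argument for concave operators [16].

**Lemma 1.** *Under Assumption 1, the equilibrium exists, is unique, and solves $\mathcal P_{\rm R}$.*

*Proof.* Let $\xi^0=(S^0,X^0)$ solve (4) with $T=0$. By (2), the nonnegative matrix $-N^{-1}C$ has unit row sums. Each $\xi_i^0$ is therefore a convex combination of feeds, and is positive. Equation (4) is equivalent to
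$$
\xi_i=\xi_i^0+u_i\nu,\qquad -Nu=VT,
$$
and the objective equals $Q^{{\rm out}\top}u$. The function $f_i(u_i)=r(\xi_i^0+u_i\nu)$ is concave, with $f_i(0)>0$ and $f_i(S^0_i)=0$.

On the box $0\le u\le S^0$, the $i$th entry of $Nu+Vf(u)$ is positive when $u_i=0$. When $u_i=S_i^0$, it is at most $(NS^0)_i\le0$. The Poincaré–Miranda theorem gives an equilibrium. Every equilibrium lies in this box, and so has $u>0$.

Let $u$ be an equilibrium, and let $\tilde u$ be feasible for $\mathcal P_{\rm R}$. If $\tilde u\not\le u$, there are $\lambda\in(0,1)$ and $i$ such that $u\ge\lambda\tilde u$ and $u_i=\lambda\tilde u_i$. Then
$$
(-Nu)_i\le\lambda(-N\tilde u)_i\le\lambda V_if_i(\tilde u_i)<V_if_i(\lambda\tilde u_i)=(-Nu)_i,
$$
a contradiction. Hence $\tilde u\le u$, which gives both optimality and uniqueness. ∎

### 2.3. Tracer response and batch growth

Let $\Phi(t)=e^{tV^{-1}N}V^{-1}\geq0$. Its $i$th column holds the tracer concentrations at time $t$ after a unit pulse in tank $i$. It decays exponentially and satisfies
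$$
V\dot\Phi=N\Phi,\qquad \dot\Phi V=\Phi N,\qquad\int_0^\infty\Phi\,dt=-N^{-1}.
$$
The pulse leaves the network at the rate $E_i(t)$, where $E(t)=\Phi(t)^\top Q^{\rm out}$. Each $E_i$ is a probability density, and $V\dot E=N^\top E$.

**Definition 1.** Two gradostats with the same $r$ and $y$ are *tracer equivalent* if, for every feed composition $v$, they have the same function
$$
t\mapsto\sum_{i:\ \xi_i^{\rm in}=v}Q_i^{\rm in}E_i(t).
$$

This function is measured by marking one feed and sampling the combined effluent. Equivalent gradostats need not have the same number of tanks.

For $v=(s,x)>0$, let $\theta_v(t)\in[0,s]$ be the substrate consumed by time $t$ in a closed batch:
$$
\dot\theta_v=r(v+\theta_v\nu),\qquad\theta_v(0)=0.
$$
The right side is positive for $\theta_v<s$, so separating variables determines $\theta_v$ uniquely. It also shows that every Lipschitz function $w$ with values in $[0,s]$ satisfies
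$$
w(0)=0,\quad\dot w\le r(v+w\nu)\ \text{ a.e.}\quad\Longrightarrow\quad w\le\theta_v. \tag{5}
$$
Because $r$ is homogeneous and superadditive, (5) gives
$$
\alpha\theta_v+\beta\theta_{v'}\le\theta_{\alpha v+\beta v'}\qquad(\alpha,\beta\ge0,\ \alpha+\beta>0). \tag{6}
$$
We write $\theta_i$ for $\theta_v$ with $v=\xi^{\rm in}_i$. The *segregated production* is
$$
B_{\rm seg}=\sum_iQ_i^{\rm in}\int_0^\infty E_i(t)\,\theta_i(t)\,dt.
$$
It is the production that would result if each parcel of feed reacted in isolation until it left. Tracer equivalent gradostats have the same $B_{\rm seg}$.

### 2.4. Problem statement

Given $a$, $b$, and $y$, we seek the supremum of $B/B'$ over all pairs of tracer equivalent gradostats and all kinetics satisfying Assumption 1.

**Use Case 1.** A soil column or an imperfectly stirred digester is often modeled by fitting a compartmental network to a tracer curve. Many networks fit the same curve. The supremum above is the largest error in predicted biogas that can come from choosing the wrong one.

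## 3. Bounds from the relaxation

The integral in (1) increases strictly from $0$ to $\infty$ as $q$ increases from $1$. Hence $c=c(g,\kappa)$ is well defined, and it is increasing in $g$ and $\kappa$. Direct calculation gives
$$
c(0,1)=\frac e{e-1},\qquad c(g,1)=\frac1{1-(1+g)^{-1/g}},\qquad c(1,\kappa)=1+\sqrt\kappa .
$$
For fixed $g$, $c\sim\sqrt{(1+g)\kappa/2}$ as $\kappa\to\infty$.

Changing the unit of biomass multiplies $a$, $b$, and $y$ by a common factor. It does not affect Assumption 1, $B$, $B_{\rm seg}$, $g$, or $\kappa$. In the constructions below we therefore take
$$
a+y=1,\qquad\text{so that}\qquad b+y=\kappa,\quad 1/a=1+g. \tag{7}
$$

### 3.1. Primal and dual points

**Lemma 2.** $B_{\rm seg}\le B$.

*Proof.* Define
$$
\tilde u_j=\sum_iQ^{\rm in}_i\int_0^\infty\Phi_{ji}\,\theta_i\,dt,\qquad
\tilde T_j=\sum_iQ^{\rm in}_i\int_0^\infty\Phi_{ji}\,\dot\theta_i\,dt.
$$
Integration by parts gives $-N\tilde u=V\tilde T$. For each $j$, the weights $Q_i^{\rm in}\Phi_{ji}(t)\,dt$ have total mass one. With these weights, $\tilde\xi_j=\xi^0_j+\tilde u_j\nu$ is the mean of the batch compositions $\xi_i^{\rm in}+\theta_i(t)\nu\geq0$, and $\tilde T_j$ is the mean of their rates. Jensen's inequality gives $\tilde T_j\le r(\tilde\xi_j)$.

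Thus $(\tilde\xi,\tilde T)$ is feasible for $\mathcal P_{\rm R}$. Its objective is $Q^{{\rm out}\top}\tilde u=B_{\rm seg}$, and Lemma 1 applies. ∎

**Lemma 3.** *Let $J$ and $A$ be bounded Lipschitz functions on $[0,\infty)$ that vanish at zero, and let $p=1-J+yA$. Suppose that, for almost every $t$,*
$$
\dot J(t)\,s+\dot A(t)\,x\ge p(t)\,r(s,x)\qquad\text{for all }s,x\ge0. \tag{8}
$$
*Then*
$$
B\le\sum_iQ_i^{\rm in}\int_0^\infty E_i(t)\left(J(t)S_i^{\rm in}+A(t)X_i^{\rm in}\right)dt.
$$

*Proof.* We use the following multipliers for the growth, substrate, and biomass constraints:
$$
\rho=\int_0^\infty Ep\,dt,\qquad\sigma=\int_0^\infty EJ\,dt,\qquad\epsilon=\int_0^\infty EA\,dt.
$$
They satisfy $\rho+\sigma-y\epsilon=\mathbf 1$. Integration by parts gives $V\int E\dot J\,dt=-N^\top\sigma$ and $V\int E\dot A\,dt=-N^\top\epsilon$.

Evaluate (8) at the equilibrium composition $\xi_i$, multiply by $V_iE_i(t)$, integrate, and sum over $i$. Using (4),
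$$
\rho^\top VT\le-\sigma^\top NS-\epsilon^\top NX=\sigma^\top\left(CS^{\rm in}-VT\right)+\epsilon^\top\left(CX^{\rm in}+yVT\right).
$$
Rearranging gives $B=\mathbf 1^\top VT\le\sigma^\top CS^{\rm in}+\epsilon^\top CX^{\rm in}$. ∎

### 3.2. Construction of the dual trajectory

The network does not appear in (8). It remains to find one trajectory $(J,A)$ that satisfies (8), and for which $Js+Ax\le c\,\theta_{(s,x)}$ at all times and for all feeds. We obtain it by staying inside a suitable region of the plane.

For $J,A\ge0$, let
$$
p=1-J+yA,\qquad D=a(c-1)+J,\qquad
R(p,D)=\int_0^\infty e^{yt}\left[p-D\,\frac{e^{at}-1}{a}\right]_+dt,
$$
where $[\cdot]_+$ is the positive part. The region is the compact set
$$
\mathcal W=\left\{(J,A)\ge0:\quad p\ge0,\quad A+R(p,D)\le\frac{c-1}\kappa\right\}.
$$
Here $R$ is the further increase in $A$ if we follow $(\dot J,\dot A)=(D,p)$ until $p=0$. That velocity suits the limiting case in which $r(s,x)=x$ for $s>0$.

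The origin belongs to $\mathcal W$. Indeed, the substitution $u=e^{at}$ gives
$$
\frac{R(1,a(c-1))}{c-1}=(1+g)\int_1^q\left(qu^{g-1}-u^g\right)du=\int_1^q\left(qu^{g-1}-1\right)du=\frac1\kappa .
$$

For $z\in\{a,b\}$, define
$$
v_z=(1,z),\qquad w_z=\frac{J+zA}{c},\qquad\tilde v_z=v_z+w_z\nu.
$$
Expanding, and using (7) and the definition of $\mathcal W$, we have on $\mathcal W$ the entrywise bound
$$
c\,\tilde v_z=\Big(p+c-1-(z+y)A,\ \ zp+z(c-1)+(z+y)J\Big)\ \ge\ \big(p+\kappa R,\ \ zp+D\big). \tag{9}
$$
In particular, $\tilde v_z\geq0$ and $0\le w_z\le1$.

Let $\mathcal V(J,A)$ be the set of velocities $(k,l)\ge0$ such that
$$
ks+lx\ge p\,r(s,x)\quad\text{for all }s,x\ge0, \tag{10a}
$$
$$
k+zl\le c\,r(\tilde v_z)\quad\text{for }z\in\{a,b\}, \tag{10b}
$$
$$
Dl\le pk. \tag{10c}
$$
The first condition is (8). The second will keep $w_z$ below the batch curve, and the third will keep the trajectory in $\mathcal W$. The main step is to show that they are compatible.

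**Lemma 4.** *$\mathcal V(J,A)$ is nonempty at every point of $\mathcal W$.*

*Proof.* If $p=0$, then $(0,0)\in\mathcal V$. Suppose that $p>0$, and let $\delta=D/p$ and $U_z=c\,r(\tilde v_z)=r(c\tilde v_z)$.

We first bound $R$. Dropping the factor $e^{yt}\geq1$ gives
$$
\frac Rp\ \ge\ \frac{(\delta+a)\ln(1+a/\delta)-a}{a^2}\ \ge\ \frac{\left(\sqrt{\delta+a}-\sqrt\delta\right)^2}{a^2}=\frac1{\left(\sqrt{\delta+a}+\sqrt\delta\right)^2}. \tag{11}
$$
The second inequality uses $-\ln\omega\ge1-\omega$ with $\omega=\sqrt{\delta/(\delta+a)}$.

Let $v_*=(-1,\delta)$. We claim that for all $\alpha,\beta,\gamma\ge0$,
$$
v=\alpha v_a+\beta v_b+\gamma v_*>0\quad\Longrightarrow\quad\alpha U_a+\beta U_b\ge p\,r(v). \tag{12}
$$
For fixed $v$, the triples $(\alpha,\beta,\gamma)\geq0$ representing it form a bounded polyhedron defined by two equations. The minimum of $\alpha U_a+\beta U_b$ is attained at a vertex, where one coefficient vanishes. This leaves two cases.

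1. *$\alpha=0$ or $\beta=0$.* After scaling, $v=v_z+\gamma v_*=(1-\gamma,\ z+\gamma\delta)$ with $0\leq\gamma<1$. By (9), $c\tilde v_z\ge pv$, so $U_z\ge p\,r(v)$.

2. *$\gamma=0$.* After scaling, $\alpha+\beta=1$ and $v=(1,x)$ with $x=\alpha a+\beta b$. By (3) and (9), $U_z\ge m_z\,p\,r(v)$, where
$$
m_z=\min\left\{1+\frac{\kappa R}p,\ \frac{z+\delta}x\right\}.
$$
We must show that $\alpha m_a+\beta m_b\ge1$. If $x\le a+\delta$, then $m_a,m_b\ge1$. Otherwise $x=a+\delta+t$ with $t>0$, and $m_a=(a+\delta)/x=1-t/x$. If $m_b=(b+\delta)/x$, then $\alpha m_a+\beta m_b=(x+\delta)/x>1$. If instead $m_b=1+\kappa R/p$, we use $\alpha\le1$ and $\beta\kappa\ge\beta(b-a)=\delta+t$ to obtain
$$
\alpha m_a+\beta m_b-1\ \ge\ (\delta+t)\frac Rp-\frac t{a+\delta+t}.
$$
This is nonnegative by (11), because
$$
\frac{(\delta+t)(a+\delta+t)}t=t+\frac{\delta(\delta+a)}t+2\delta+a\ \ge\ \left(\sqrt{\delta+a}+\sqrt\delta\right)^2.
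$$

By (12), the convex hull of $(v_a,U_a)$, $(v_b,U_b)$, and $(v_*,0)$ is disjoint from the open convex cone
$$
\{(s,x,h):\ s>0,\ x>0,\ h<p\,r(s,x)\}.
$$
There is therefore a nonzero linear function $ks+lx-mh$ that is nonnegative on the cone and nonpositive at the three points. Nonnegativity on the cone gives $k,l,m\ge0$. If $m=0$, the first point gives $k+al\le0$, so the function would be zero. We can thus take $m=1$. The cone then gives (10a), and the three points give (10b) and (10c). ∎

We use the following form of the viability theorem [17, Chapter 4]. Let $\mathcal W\subset\mathbb R^2$ be compact, and let $\mathcal V$ be a set-valued map on $\mathcal W$ with compact graph and convex values. Suppose that at every point, $\mathcal V$ contains a vector in the contingent cone of $\mathcal W$. Then from every point of $\mathcal W$ there is a Lipschitz trajectory on $[0,\infty)$ that stays in $\mathcal W$ and has its velocity in $\mathcal V$ almost everywhere.

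**Lemma 5.** *There are functions $J$ and $A$ satisfying the hypotheses of Lemma 3 such that*
$$
J(t)\,s+A(t)\,x\le c\,\theta_{(s,x)}(t)
$$
*for all $t\ge0$ and all $(s,x)>0$ with $a\le x/s\le b$.*

*Proof.* The map $\mathcal V$ has convex values and a closed graph, and it is bounded by (10b). Where $p=0$, it contains the zero vector, which is in the contingent cone.

Where $p>0$, $R$ is continuously differentiable. Let $\pi(t)=e^{yt}\left(p-D(e^{at}-1)/a\right)$, and let $t_*$ be its zero. The partial derivatives of $R$ are
$$
R_p=\int_0^{t_*}e^{yt}\,dt,\qquad R_D=-\int_0^{t_*}e^{yt}\,\frac{e^{at}-1}a\,dt.
$$
Integrating $\dot\pi$ over $[0,t_*]$ and using $a+y=1$ gives $-p=(yp-D)R_p+DR_D$. The derivative of $A+R$ in the direction $(k,l)$ is therefore
$$
l+(yl-k)R_p+kR_D=(1+yR_p)\left(l-\frac pDk\right).
$$
Take $(k,l)\in\mathcal V$ from Lemma 4. For every $\eta>0$, (10c) shows that $A+R$ has a negative derivative in the direction $(k+\eta,l)\geq0$. Short steps in this direction remain in $\mathcal W$. The contingent cone is closed, so it contains $(k,l)$.

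The viability theorem now gives a trajectory from the origin. It is bounded, and it satisfies (8) by (10a). By (10b), $\dot w_z\le r(v_z+w_z\nu)$, so (5) gives $w_z\le\theta_{v_z}$. Finally, write $(s,x)=\alpha v_a+\beta v_b$ with $\alpha,\beta\ge0$. By (6),
$$
Js+Ax=c\,(\alpha w_a+\beta w_b)\le c\,\theta_{(s,x)}.\qquad∎
$$

### 3.3. The tracer bound

**Theorem 1.** *Under Assumption 1, every gradostat satisfies*
$$
B_{\rm seg}\le B\le c(g,\kappa)\,B_{\rm seg}.
$$
*The productions of two tracer equivalent gradostats therefore differ by a factor of at most $c(g,\kappa)$.*

*Proof.* The lower bound is Lemma 2. The upper bound follows by using the trajectory of Lemma 5 in Lemma 3. Equivalent gradostats have the same $B_{\rm seg}$. ∎

The proof gives physical meaning to both sides of $\mathcal P_{\rm R}$. Incomplete mixing within the tanks produces slack in the growth constraint, and the multipliers are averages over the time a parcel has left in the network.

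When $y=0$ and $a=b=1$, the boundary trajectory $(\dot J,\dot A)=(D,p)$ is $J(t)=(e^t-1)/(e-1)$ for $t\le1$. This is the ski rental strategy of [12], in which $J$ is the probability of having bought and $A$ is the expected rent.

## 4. Sharpness of the bound

**Theorem 2.** *Fix $y\geq0$, two feed compositions with biomass to substrate ratios $a\le b$, and $c'<c(g,\kappa)$. The two compositions may coincide. Let*
$$
r(s,x)=\frac{\mu sx}{Kx+s}. \tag{13}
$$
*For all sufficiently small $K>0$ and all $\mu>0$, there are tracer equivalent gradostats with these feeds for which $B>c'B'$. Neither has diffusion or cycles.*

*Proof.* The normalization (7) preserves the form (13), and by scaling all volumes we may take $\mu=1$.

The residence time of a tank is its volume divided by its throughflow. We describe each stream by its flux, which is its flow rate times its composition. By homogeneity, a tank with residence time $\Delta$ is at equilibrium when its outgoing flux $\omega$ equals its incoming flux plus $\Delta\,r(\omega)\nu$.

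Let $\tau=(\ln q)/a$. For an integer $m\geq1$, set $\Delta=1-e^{-\tau/m}$ and $F_j=(1-\Delta)^{-j}$. Then $F_j-F_{j-1}=\Delta F_j$ and $F_m=e^\tau$. We parametrize small values of $K$ by $\zeta\in(0,1/\kappa)$ through
$$
K=\frac{a\zeta^2}{(1-\zeta)(1-y\zeta)},\qquad\text{which gives}\qquad r(\zeta,1-y\zeta)=1-\zeta.
$$

The first gradostat is a series of tanks $0,1,\dots,m$, with its only outlet at tank $m$.

- Tank $0$ is fed the flux $(1,b)/\kappa$ and has residence time $(1/\kappa-\zeta)/(1-\zeta)$.
- Tank $j\ge1$ receives the stream from tank $j-1$, is fed the flux $\Delta F_j\,(1,a)$, and has residence time $\Delta$.

At equilibrium the flux leaving tank $j$ is $F_j\,(\zeta,1-y\zeta)$. To verify this, note that the flux of the conserved quantity $x+ys$ is $F_j$, as required. The substrate balance in tank $0$ holds by the choice of residence time. In tank $j\geq1$ it reads
$$
\zeta F_{j-1}+\Delta F_j-\Delta F_j(1-\zeta)=\zeta F_j.
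$$
Subtracting the substrate that leaves from the substrate that is fed,
$$
B=\frac1\kappa+e^\tau-1-\zeta e^\tau. \tag{14}
$$

In the second gradostat, each of the $m+1$ feed streams has its own series of tanks. Their residence times are those that the stream meets in the first gradostat. Each inlet has the same density $E_i$ as before, so the two are tracer equivalent.

Stream $0$ produces at most its substrate flux, $1/\kappa$. Stream $j\ge1$ passes through $m-j+1$ tanks. Because $r(s,x)\le x$, each tank multiplies the biomass flux by at most $(1-y\Delta)^{-1}$. The $i$th tank therefore consumes at most $a\Delta(1-y\Delta)^{-i}$ per unit of substrate fed. The streams that have an $i$th tank are $j=1,\dots,m-i+1$, and their substrate feeds sum to $F_{m-i+1}-1$. Hence, for every $K$,
$$
B'\le\frac1\kappa+a\Delta\sum_{i=1}^m(1-y\Delta)^{-i}\left(F_{m-i+1}-1\right). \tag{15}
$$
As $m\to\infty$, the right side converges to
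$$
\frac1\kappa+a\int_0^\tau e^{yt}\left(e^{\tau-t}-1\right)dt=\frac1\kappa+e^\tau\left(1-\frac1q\right)-\int_1^qu^{g-1}du.
$$
By (1), $1-1/q=1/c$ and $\int_1^qu^{g-1}du=1/(\kappa q)+1/c$. The limit is therefore
$$
\frac1c\left(\frac1\kappa+e^\tau-1\right).
$$
Comparing with (14), we have $B>c'B'$ when $m$ is large and $\zeta$ is small. ∎

Theorems 1 and 2 show that the supremum in Section 2.4 is $c(g,\kappa)$. In the limit, the first gradostat consumes all of its substrate and the second consumes the fraction $1/c$. The supremum of the difference in conversion between tracer equivalent gradostats is thus $1-1/c(g,\kappa)$.

## 5. Growth rates

### 5.1. Contois growth

The Contois kinetics are (13). They are the perspective of a concave function [1], and satisfy Assumption 1. Theorems 1 and 2 therefore apply with arbitrary positive feeds.

**Corollary 1.** *With Contois growth, $y>0$, and a single feed composition, the productions of tracer equivalent gradostats satisfy*
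$$
\frac{B'}{B}\ \ge\ 1-\left(\frac{X^{\rm in}}{X^{\rm in}+yS^{\rm in}}\right)^{X^{\rm in}/(yS^{\rm in})}.
$$
*No larger bound holds for all $K$.*

*Proof.* Set $\kappa=1$ and $g=yS^{\rm in}/X^{\rm in}$. ∎

### 5.2. Monod growth

The Monod kinetics, $\mu sx/(K+s)$, do not satisfy Assumption 1. They reduce to (13) in two cases.

**Corollary 2.** *For Monod growth, the supremum of $B/B'$ over $K>0$ and over tracer equivalent gradostats with given feed compositions is:*

- *$c\left(0,\ \max_iS_i^{\rm in}/\min_iS_i^{\rm in}\right)$ if the biomass is held at the same constant value in every tank;*
- *$c(g,\kappa)$ if the biomass grows and $X_i^{\rm in}+yS_i^{\rm in}$ has the same value $Z$ at every inlet. Here $a$ and $b$ are the extreme feed ratios.*

*Proof.* In the first case, absorb the biomass into $\mu$, and use (13) with $y=0$ and $X^{\rm in}=\mathbf 1$. Then $X=\mathbf 1$, and the substrate balance is that of the Monod model.

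In the second case, (2) and (4) give $X_i+yS_i=Z$ in every tank. On this line, the Monod kinetics equal (13) with parameters $\mu Z/(Z+Ky)$ and $K/(Z+Ky)$. The latter tends to zero with $K$. In both cases we apply Theorems 1 and 2. ∎

In particular, Corollary 1 also holds for Monod growth. With constant biomass and one feed composition, the factor is $e/(e-1)$.

The condition on $Z$ cannot be dropped. Take the feed $(1,1)$ at flow rate $1$ and the feed $(\eta,\eta)$ at flow rate $1/\eta$, so that $g=y$ and $\kappa=1$. Send them either through separate tanks or through one shared tank, with all residence times equal to one. The two gradostats are tracer equivalent. The production of the first is bounded away from zero as $\eta\to0$. The second has volume $1+1/\eta$ and concentrations $O(\eta)$, so its production is $O(\eta)$.

## 6. Extensions

### 6.1. Reversal of the flows

Suppose that all inlets have the same feed composition. The reverse of a gradostat is obtained by reversing every flow and exchanging $Q^{\rm in}$ with $Q^{\rm out}$. The volumes, diffusions, and feed composition are unchanged.

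**Corollary 3.** *Under Assumption 1, reversal changes the production by a factor of at most $c(g,1)$, and this factor is sharp.*

*Proof.* Reversal replaces $N$ with $N^\top$, which is also invertible, and $\Phi$ with $\Phi^\top$. The function in Definition 1 is $Q^{{\rm out}\top}\Phi(t)Q^{\rm in}$, which is unchanged. Theorem 1 gives the bound.

For sharpness, reverse the first gradostat in Theorem 2, with the two feeds equal. The stream withdrawn from tank $j\geq1$ has passed through $m-j+1$ tanks of residence time $\Delta$, and has mixed with no other stream. The production therefore satisfies (15). ∎

### 6.2. Multiple time periods

Now let the flows, diffusions, and feeds be piecewise constant and periodic, with a common period. This describes a repeating schedule of pumps and influents. We assume that (2) and the bounds on the feeds hold at all times. The dynamics are (4) with $V_i\dot\xi_i$ on the left and $T_i=r(\xi_i)$.

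Let $\Phi(t,t')$ solve $V\partial_t\Phi=N(t)\Phi$ with $\Phi(t',t')=V^{-1}$. In place of outflow connectedness, we assume that it decays exponentially in $t-t'$. A pulse placed in tank $i$ at time $t$ has the residence time density $E_i(t,\cdot)$, where
$$
E(t,\tau)=\Phi(t+\tau,t)^\top Q^{\rm out}(t+\tau).
$$
Let $\langle\cdot\rangle$ denote the mean over one period of $t$, and define
$$
B=\Big\langle\sum_iV_iT_i\Big\rangle,\qquad
B_{\rm seg}=\Big\langle\sum_iQ_i^{\rm in}(t)\int_0^\infty E_i(t,\tau)\,\theta_{\xi_i^{\rm in}(t)}(\tau)\,d\tau\Big\rangle.
$$

**Theorem 3.** *Under Assumption 1, every nonnegative solution with the period of the schedule satisfies $B_{\rm seg}\le B\le c(g,\kappa)B_{\rm seg}$.*

*Proof.* Let $\phi_j=Q_j^{\rm in}\xi_j^{\rm in}+V_jT_j\nu$. The solution is bounded, so
$$
\xi_i(t)=\sum_j\int_{-\infty}^t\Phi_{ij}(t,t')\phi_j(t')\,dt'.
$$
The identity $\Phi(t+\tau,t)V\Phi(t,t')=\Phi(t+\tau,t')$ and periodicity give
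$$
\Big\langle\sum_iV_iE_i(t,\tau)\,\xi_i(t)\Big\rangle=\Big\langle\sum_j\phi_j(t)\int_\tau^\infty E_j(t,\tau')\,d\tau'\Big\rangle.
$$
Take the inner product with $(\dot J(\tau),\dot A(\tau))$ from Lemma 5, apply (8), and integrate over $\tau$. Define $\rho(t)$, $\sigma(t)$, and $\epsilon(t)$ as in Lemma 3, using $E(t,\cdot)$. We obtain
$$
\left\langle\rho^\top VT\right\rangle\le\left\langle\sigma^\top\left(CS^{\rm in}-VT\right)+\epsilon^\top\left(CX^{\rm in}+yVT\right)\right\rangle.
$$
Because $\rho+\sigma-y\epsilon=\mathbf 1$, Lemma 5 gives $B\le cB_{\rm seg}$.

For the lower bound, write $\xi_i=\xi^0_i+u_i\nu$, where $\xi^0$ is the periodic solution with $T=0$. As before, each $\xi^0_i(t)$ is a convex combination of feeds, and $u\ge0$. Let $f_i(t,u_i)=r(\xi_i^0(t)+u_i\nu)$, so that $V\dot u=Nu+Vf(t,u)$. Define the periodic function
$$
\tilde u_j(t)=\sum_i\int_{-\infty}^t\Phi_{ji}(t,t')\,Q_i^{\rm in}(t')\,\theta_{\xi_i^{\rm in}(t')}(t-t')\,dt'.
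$$
Differentiating and applying Jensen's inequality gives $V\dot{\tilde u}\le N\tilde u+Vf(t,\tilde u)$. Both relations hold at all times for left derivatives, with $N$ replaced by its left limit.

A nonnegative function cannot have a positive left derivative at a zero. Since $f_i(t,0)>0$, this shows that $u>0$. If $\tilde u\not\le u$, then by periodicity there is $\lambda\in(0,1)$ such that $u-\lambda\tilde u\geq0$, with equality at some tank $i$ and time $t$. The left derivative there is at least $f_i(t,\lambda\tilde u_i)-\lambda f_i(t,\tilde u_i)>0$, a contradiction. Hence
$$
B=\left\langle Q^{{\rm out}\top}u\right\rangle\ge\left\langle Q^{{\rm out}\top}\tilde u\right\rangle=B_{\rm seg}.\qquad∎
$$

For example, if the flows and diffusions are constant, $B_{\rm seg}$ depends only on the fraction of time for which each inlet receives each feed. Reordering the feed schedule then changes the mean production by a factor of at most $c(g,\kappa)$.

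## 7. Examples

### 7.1. Values of the factor

Table 1 lists solutions of (1). The four-tank example of [1] has $S^{\rm in}=[1\;3\;1\;2]^\top$, $X^{\rm in}=[4\;3\;2\;1]^\top$, and $y=1$. These feeds give $g=2$, $\kappa=10/3$, and $c\approx3.39$.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=10$ |
|---|---|---|---|
| $g=0$ | 1.58 | 1.87 | 3.09 |
| $g=1$ | 2.00 | 2.41 | 4.16 |
| $g=2$ | 2.37 | 2.88 | 5.03 |

*Table 1: The factor $c(g,\kappa)$*

### 7.2. Two tanks

A sizeable gap does not require many tanks. Take two tanks of unit volume with constant biomass, consumption rate $S/(K+S)$, and $S^{\rm in}=1$. Let $Q^{\rm in}=[1\;1]^\top$, $Q_{12}=1$, and $Q^{\rm out}=[0\;2]^\top$. Table 2 compares this gradostat with its reverse. Each entry is found by solving one quadratic equation per tank.

| $K$ | Production | Production of the reverse | Ratio |
|---|---|---|---|
| 1 | 0.764 | 0.755 | 1.01 |
| 0.1 | 1.460 | 1.333 | 1.10 |
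| 0.01 | 1.810 | 1.480 | 1.22 |
| $\to0$ | 2 | 3/2 | 4/3 |

*Table 2: Results for the two-tank gradostat*

As in Theorem 2, the gap is largest when $K$ is small. For a fixed, moderate $K$, the factor $c(g,\kappa)$ can be conservative.

## 8. Conclusions

We have shown that the tracer response of a gradostat determines its biogas production up to the factor $c(g,\kappa)$, and that no smaller factor is valid over all networks and growth parameters. The result covers Contois growth with arbitrary positive feeds, and Monod growth with constant biomass or a common value of $X^{\rm in}+yS^{\rm in}$. The bound persists under periodic operation.

Two questions remain open. One is the best factor for a fixed half-saturation constant, for which any trajectory satisfying Lemma 3 gives an upper bound. The other is whether a similar bound holds for several reactions in sequence, as in two-step anaerobic digestion.
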